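# A short proof that cross-validation is asymptotically optimal for choosing the semimetric in functional kernel regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Timmermans, Delsol and von Sachs [1] showed that leave-one-out cross-validation selects the bandwidth and the semimetric of a functional kernel regression estimator in an asymptotically optimal way. We give a short proof of this theorem. It rests on one estimate, which bounds the effect of deleting an observation on the cross-validation score, and on Burkholder's inequality. As in [1], we assume polynomially many candidates, bounded conditional moments of all orders, non-degenerate noise, local oscillations of the regression operator controlled by the integrated bias, and uniform kernel moment bounds of polynomial size, used both at the prediction points and at the observed curves. The covering condition and the Lipschitz condition on the kernel are not needed, and we also obtain a polynomial rate. An example shows that the kernel bound at the observed curves cannot be omitted.

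*Keywords:* functional data, nonparametric regression, semimetric, cross-validation, stability, martingale inequality

## 1. Introduction

A kernel method predicts a response from a curve by averaging the responses attached to similar curves (see Ferraty and Vieu [2]). Similarity is measured by a semimetric, which often has many tuning parameters. The Bagidis semimetric, for instance, has a weight for each rank of a wavelet expansion and a parameter balancing horizontal against vertical differences. Timmermans, Delsol and von Sachs [1, Theorem 2] proved that all such parameters can be chosen by cross-validation, together with the bandwidth. Under their conditions, the mean integrated square error (MISE) of the selected candidate is almost surely equivalent to the smallest MISE among the candidates. This theorem is our subject. Their other result, a pointwise rate specific to Bagidis, is independent of it and is not considered here.

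The proof in [1] belongs to a line of work that goes from Härdle and Marron [3] and Marron and Härdle [4] to the functional results of Rachdi and Vieu [5] and Ait-Saidi et al. [6]. It removes the random denominator of the estimator by a uniform convergence argument, compares six auxiliary error criteria, and bounds high moments of double and triple sums by counting configurations of indices. This takes ten lemmas, and refers to [4] for about a dozen remainder terms.

We work directly with the cross-validation score. A first lemma bounds the MISE from below. A second one bounds the change of the score when an observation is deleted. The theorem then follows from a martingale inequality.

Studying leave-one-out estimates through the effect of one observation is an old idea, due to Devroye and Wagner [7] and developed by Bousquet and Elisseeff [8]. Closest to our method are Celisse and Guedj [9], who combine it with moment inequalities of Efron–Stein type, and Abou-Moustafa and Szepesvári [10], who use a deletion form of such inequalities. Celisse and Mary-Huard [11] treat nearest neighbour classification in this way. These works bound absolute deviations, whereas optimality requires deviations that are negligible compared with a vanishing MISE. Our contribution is a deletion estimate at that scale.

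Section 2 sets out the estimator and the probabilistic tools. Section 3 gives the conditions, the theorem and the idea of its proof. Section 4 examines the condition on the kernel. Complete proofs are in Appendix A.

## 2. Statistical framework

### 2.1. The estimator and its cross-validation

Let $(\chi_i,Y_i)_{i\ge1}$ be independent copies of a pair $(\chi,Y)$, where $\chi$ has law $P_\chi$ on a space $\mathcal F$ and $Y$ is real. Write $r(\chi)=\mathbb E(Y|\chi)$ and $\epsilon_i=Y_i-r(\chi_i)$. A parameter $H$, taken from a finite deterministic set $\mathcal H_n$, specifies a bandwidth $h$ and a (symmetric) semimetric $d$. All functions are assumed measurable. For a kernel $K\ge 0$, put

$$
\Delta(x,z)=K\Big(\frac{d(x,z)}{h}\Big),\qquad 
\hat r_H(x)=\frac{\sum_{i=1}^n Y_i\,\Delta(x,\chi_i)}{\sum_{i=1}^n\Delta(x,\chi_i)},
$$

with the convention $0/0=0$. Let $\hat r_H^{-j}$ be this estimator computed without the $j$-th pair. Given a weight function $W$, and with $W_j=W(\chi_j)$, define

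$$
MISE(H)=\mathbb E\int(\hat r_H-r)^2\,W\,dP_\chi,\qquad 
CV(H)=\frac1n\sum_{j=1}^nW_j\big(Y_j-\hat r_H^{-j}(\chi_j)\big)^2 .
$$

Let $H^*$ and $H^{CV}$ be respective minimizers over $\mathcal H_n$. We also need the bias, the integrated square bias, and a noise term that is free of $H$:

$$
B(x)=\frac{\mathbb E\big((Y-r(x))\Delta(x,\chi)\big)}{\mathbb E\,\Delta(x,\chi)},\qquad 
b_H=\int B^2\,W\,dP_\chi,\qquad R=\frac1n\sum_{j=1}^nW_j\epsilon_j^2 .
$$

### 2.2. Two classical inequalities

*Burkholder's inequality.* If $\xi_1,\dots,\xi_n$ are martingale differences and $p\ge2$, then

$$
\Big\|\sum_i\xi_i\Big\|_p^2\le C_p\Big\|\sum_i\xi_i^2\Big\|_{p/2}\le C_p\sum_i\|\xi_i\|_p^2, \tag{2.1}
$$

where $C_p$ depends only on $p$. The first step is Theorem 3.2 of Burkholder [12], and the second is the triangle inequality.

*Chernoff's bounds.* If $U$ is a sum of independent variables with values in $[0,1]$, then

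$$
P\big(U\le \tfrac12\mathbb EU\big)\le e^{-\mathbb EU/8},\qquad P(U\ge2a)\le e^{-a/4}\quad\text{for }a\ge\mathbb EU. \tag{2.2}
$$

Both follow from Markov's inequality and $\mathbb Ee^{tU}\le\exp\big((e^t-1)\mathbb EU\big)$, with $t=-1$ and $t=1$.

## 3. The main result

In the following conditions, all constants are positive and independent of $n$ and of $H\in\mathcal H_n$.

*About the response.* The operator $r$ is bounded and, almost surely,

$$
\mathbb E(\epsilon_1^2|\chi_1)\ge\sigma_0^2,\qquad \mathbb E(|Y|^k|\chi)\le C_k\quad(k=1,2,\dots). \tag{3.1}
$$

*About the weight function.* The function $W$ vanishes outside a set $\mathcal W\subset\mathcal F$, and

$$
0\le W\le C_W,\qquad \int W\,dP_\chi>0. \tag{3.2}
$$

*About the kernel.* We have $0\le K\le\kappa$, and $K$ vanishes outside $[0,1]$. For each $H$ there is $\Phi_H\in(0,1]$ such that

$$
c\,\Phi_H\le\int\Delta^k(x,z)\,dP_\chi(z)\le C\,\Phi_H\qquad(x\in\mathcal W,\ k=1,2), \tag{3.3}
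$$

$$
\int_{\mathcal W}\Delta(x,\chi_i)\,dP_\chi(x)\le C\,\Phi_H\qquad\text{a.s.} \tag{3.4}
$$

*About the regression operator.* For $x,z\in\mathcal F$,

$$
d(x,z)\le h\quad\text{implies}\quad|r(x)-r(z)|\le C_B\,b_H^{1/2}. \tag{3.5}
$$

*About the set of parameters.* For some $\alpha,\gamma,\delta>0$,

$$
\#\mathcal H_n\le Cn^\alpha,\qquad \Phi_H\le Cn^{-\gamma},\qquad n\Phi_H\ge c\,n^\delta. \tag{3.6}
$$

These conditions are taken from (3.15)–(3.26) of [1]. In particular, (3.3) and (3.4) both come from condition (3.16) there, which is stated with the prediction point and the observed curve both in $\mathcal W$. Centring the kernel at the former gives (3.3). Centring it at the latter, as is done in the proof of (A.14) in [1], gives (3.4). We display the two bounds separately because we allow observations to fall outside $\mathcal W$, and we return to this point in Section 4.

We do not use the compactness of $\mathcal W$, the covering condition (3.20) of [1], or the Lipschitz continuity of $K$.

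**Theorem 1.** *Assume (3.1) to (3.6). For each $p\ge2$ there is a constant $C_p$ such that, for all $n\ge3$ and $H\in\mathcal H_n$,*

$$
\Big\|\frac{n}{n+1}\,\frac{CV(H)-R}{MISE(H)}-1\Big\|_p\le C_p\sqrt{\Phi_H}. \tag{3.7}
$$

*Moreover, for every $0<s<\gamma/2$,*

$$
\frac{MISE(H^{CV})}{MISE(H^*)}=1+O(n^{-s})\qquad a.s.
$$

In particular the ratio tends to 1 almost surely, which is Theorem 2 of [1].

*Idea of the proof.* Fix $n$ and $H$, and set

$$
N=n\Phi_H,\qquad \rho^2=b_H+\frac1N,\qquad T_n=n\big(CV(H)-R\big).
$$

Lemma 4 shows that $MISE(H)\ge c\rho^2$. Lemma 5 shows that deleting an observation changes $T_n$ by $O(\rho)$ in every $L^p$. The reason is that, with high probability, the weights which this observation receives in the other predictions are $O(1/N)$ and have a bounded sum, while each prediction differs from $r$ by $O(\rho)$.

By (2.1), $T_n$ is then within $O(\sqrt n\,\rho)$ of its mean. Lemma 5 also locates that mean, since $\mathbb ET_{n+1}$ is exactly $(n+1)MISE(H)$. The relative error is therefore of order $1/(\sqrt n\,\rho)\le\sqrt{\Phi_H}$.

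## 4. Application and discussion

### 4.1. Bagidis and projection-based semimetrics

Condition (3.4) prevents one observation from influencing too many predictions. It plays the part of the first condition in Stone's consistency theorem [13]. By symmetry of $d$, it follows from (3.3) when the observations lie in $\mathcal W$. For the semimetrics that motivate [1] and the usual kernels, it follows from (3.3) wherever the observations lie.

**Proposition 2.** *Suppose that $K\ge k_0>0$ on some interval $[0,a]$ with $a>0$. Suppose also that $d(x,z)=\|\psi_H(x)-\psi_H(z)\|_H$, where $\psi_H$ maps $\mathcal F$ into $\mathbb R^L$, $\|\cdot\|_H$ is a seminorm, and $L$ is fixed. Then (3.3) implies (3.4).*

The Bagidis semimetric [1, (2.8)] has this form, with $\psi_H(x)$ the vector of breakpoints and details of $x$. So do semimetrics based on a bounded number of deterministic projections.

### 4.2. The kernel bound at the observed curves cannot be omitted

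One could read condition (3.16) of [1] more weakly, imposing it only at centres in $\mathcal W$ while observations may fall elsewhere. Under that reading (3.4) is an additional assumption, but for general semimetrics the conclusion is false without it.

**Proposition 3.** *There is a model with two candidates for each $n$ which satisfies (3.15)–(3.26) of [1], with the kernel moments controlled only at centres in $\mathcal W$, and in which $MISE(H^{CV})/MISE(H^*)$ does not tend to 1 in probability.*

Neither proposition is used in the proof of Theorem 1.

## Conclusion

Under conditions (3.1) to (3.6), the optimality of cross-validation follows from the formula for updating a weighted mean and from two classical inequalities. The estimator is never linearized, and its denominator has to be controlled only at the observed curves. This is why no covering argument and no intermediate error criterion are needed.

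## Appendix A. Proofs

The letters $c,C$ stand for positive constants that may vary between occurrences. They may depend on the order of the moment considered, but never on $n$ or $H$.

### A.1. Proof of Theorem 1

Fix $n\ge3$ and $H\in\mathcal H_n$, and recall that $N=n\Phi_H$ and $\rho^2=b_H+1/N$. Since $|B|\le2\sup|r|$ on $\mathcal W$ and $c\le N\le n$, we have $n^{-1/2}\le\rho\le C$.

**Lemma 4.** *Under the conditions of Theorem 1, $MISE(H)\ge c\rho^2$.*

*Proof.* Fix $x\in\mathcal W$. Write $\Delta_i=\Delta(x,\chi_i)$, $D=\sum_{i\le n}\Delta_i$ and $e=\hat r_H(x)-r(x)$. By (3.3),

$$
cN\le\mathbb ED\le CN,\qquad \mathbb ED^2\le(\mathbb ED)^2+\kappa\,\mathbb ED\le C(\mathbb ED)^2 .
$$

The identity $eD=\sum_i(Y_i-r(x))\Delta_i$ holds even when $D=0$, and gives $\mathbb E(eD)=B(x)\,\mathbb ED$. By the Cauchy–Schwarz inequality,

$$
\mathbb Ee^2\ge B^2(x)\,\frac{(\mathbb ED)^2}{\mathbb ED^2}\ge c\,B^2(x).
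$$

Next, the variance of $e$ given the curves is at least $\sigma_0^2\sum_i\Delta_i^2/D^2$. Also $D\le\kappa+\sum_{i\ge2}\Delta_i$, and the right side is independent of $\Delta_1$. Jensen's inequality and (3.3) give

$$
\mathbb Ee^2\ge\sigma_0^2\,n\,\mathbb E\frac{\Delta_1^2}{D^2}\ge\frac{\sigma_0^2\,n\,\mathbb E\Delta_1^2}{(\kappa+\mathbb ED)^2}\ge\frac cN .
$$

Add the two lower bounds and integrate against $W\,dP_\chi$. □

Keeping $H$, $N$ and $\rho$ fixed, let $T_m$ be the statistic $m(CV(H)-R)$ computed from the first $m$ pairs.

**Lemma 5.** *Under the conditions of Theorem 1, for $p\ge2$ and $m\in\{n,n+1\}$,*

$$
\|T_m-T_{m-1}\|_p\le C\rho .
$$

*Proof.* For $j\le m$, let $e_j=\hat r_H^{-j}(\chi_j)-r(\chi_j)$ be the leave-one-out error in the sample of size $m$. For $j<m$, let $e_j'$ be the same error in the sample of size $m-1$. Then

$$
T_m=\sum_{j\le m}W_j\,e_j(e_j-2\epsilon_j),\qquad T_{m-1}=\sum_{j<m}W_j\,e'_j(e'_j-2\epsilon_j). \tag{A.1}
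$$

Only indices $j$ with $W_j>0$ contribute, and we restrict $j$ to them from now on.

Write $|\cdot|_q$ for the $L^q$ norm conditional on $\chi_1,\dots,\chi_m$, where $q\ge2$ is arbitrary. Given the curves, the $\epsilon_l$ are independent and centred, with $|\epsilon_l|_q\le C$. So for coefficients $a_l$ that depend only on the curves, (2.1) gives

$$
\Big|\sum_la_l\epsilon_l\Big|_q\le C\Big(\sum_la_l^2\Big)^{1/2}\le\frac{C}{\sqrt N}
\qquad\text{whenever } 0\le a_l\le \frac CN,\ \ \sum_la_l\le C. \tag{A.2}
$$

*Step 1: a typical set of curves.* Put $D_j=\sum_{l<m,\,l\ne j}\Delta(\chi_j,\chi_l)$. Let $G$ be the event that

$$
D_j\ge c_0N\ \text{ for all } j\le m \text{ with } W_j>0,\qquad\text{and}\qquad \sum_{j<m}W_j\Delta(\chi_j,\chi_m)\le C_0N .
$$

Given $\chi_j\in\mathcal W$, the sum $D_j$ has at least $n-2$ independent bounded terms, and its mean is at least $cN$ by (3.3). Given $\chi_m$, the last sum has independent bounded terms, and its mean is at most $CN$ by (3.4). For suitable constants $c_0$ and $C_0$, (2.2) and (3.6) yield

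$$
P(G^c)\le Cn\exp(-cn^\delta).
$$

*Step 2: the bound on $G$.* On $G$, each of $e_j$ and $e_j'$ has the form

$$
\sum_la_l\epsilon_l+\sum_la_l\big(r(\chi_l)-r(\chi_j)\big).
$$

Here the weights $a_l$ lie in $[0,C/N]$, sum to 1, and vanish unless $d(\chi_j,\chi_l)\le h$. By (A.2) and (3.5),

$$
|e_j|_q\le C\rho,\qquad |e_j'|_q\le C\rho. \tag{A.3}
$$

For $j<m$, the $m$-th observation enters the prediction at $\chi_j$ with weight $w_j=\Delta(\chi_j,\chi_m)/\big(D_j+\Delta(\chi_j,\chi_m)\big)$. Updating the weighted mean gives

$$
e_j-e_j'=w_j(\epsilon_m+u_j),\qquad u_j=r(\chi_m)-r(\chi_j)-e_j' .
$$

When $w_j>0$, we have $|u_j|_q\le C\rho$ by (3.5) and (A.3). By the definition of $G$, the numbers $v_j=W_jw_j$ satisfy

$$
0\le v_j\le C/N,\qquad\sum_{j<m}v_j\le C. \tag{A.4}
$$

For $j<m$, the $j$-th terms of the two sums in (A.1) differ by $W_j(e_j-e_j')(e_j+e_j'-2\epsilon_j)$. Hence

$$
T_m-T_{m-1}=W_me_m(e_m-2\epsilon_m)+\sum_{j<m}v_j\Big[(\epsilon_m+u_j)(e_j+e_j')-2u_j\epsilon_j\Big]-2\epsilon_m\sum_{j<m}v_j\epsilon_j .
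$$

We bound the three terms using $|UV|_p\le|U|_{2p}|V|_{2p}$ and $\rho\le C$.

- The first has conditional norm at most $C\rho$, by (A.3).
- In the second, each bracket with $v_j>0$ has conditional norm at most $C\rho$, and $\sum v_j\le C$.
- The third has conditional norm at most $C/\sqrt N\le C\rho$, by (A.2) and (A.4).

Thus $|T_m-T_{m-1}|_p\le C\rho$ on $G$.

*Step 3: the complement of $G$.* Whatever the curves, each prediction is either zero or a convex combination of responses. So $|e_j|_q$ and $|e_j'|_q$ are at most $C$, and (A.1) gives $|T_m-T_{m-1}|_p\le Cn$. Therefore

$$
\mathbb E|T_m-T_{m-1}|^p\le C\rho^p+Cn^{p+1}\exp(-cn^\delta)\le C\rho^p,
$$

since $\rho\ge n^{-1/2}$. □

*Proof of Theorem 1.* We use the standard martingale argument behind inequalities of Efron–Stein type. Let $\mathbb E_i$ denote expectation given the first $i$ pairs, and put $\xi_i=\mathbb E_iT_n-\mathbb E_{i-1}T_n$. Let $T^{-i}$ be the statistic $T_{n-1}$ computed from the first $n$ pairs with the $i$-th deleted. It does not involve that pair, so $\mathbb E_iT^{-i}=\mathbb E_{i-1}T^{-i}$, and

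$$
\|\xi_i\|_p=\big\|(\mathbb E_i-\mathbb E_{i-1})(T_n-T^{-i})\big\|_p\le2\|T_n-T^{-i}\|_p=2\|T_n-T_{n-1}\|_p\le C\rho .
$$

The last two steps use exchangeability and Lemma 5. By (2.1), $\|T_n-\mathbb ET_n\|_p\le C\sqrt n\,\rho$.

Each term of $T_{n+1}$ tests an estimator built from $n$ pairs on an independent pair. Its cross term in (A.1) has mean zero, so $\mathbb ET_{n+1}=(n+1)MISE(H)$. Lemma 5 with $m=n+1$ gives $|\mathbb ET_{n+1}-\mathbb ET_n|\le C\rho$. With Lemma 4, we obtain

$$
\Big\|\frac{T_n}{(n+1)MISE(H)}-1\Big\|_p\le\frac{C\sqrt n\,\rho}{n\rho^2}=\frac{C}{\sqrt{n\rho^2}}\le C\sqrt{\Phi_H},
$$

because $n\rho^2\ge n/N=1/\Phi_H$. This is (3.7).

Let $\eta_n$ be the maximum over $H\in\mathcal H_n$ of the absolute value of the variable in (3.7). Markov's inequality, a union bound and (3.6) give

$$
P(\eta_n>n^{-s})\le C\,n^{\alpha-p(\gamma/2-s)} .
$$

This is summable when $p$ is large enough. By the Borel–Cantelli lemma, almost surely $\eta_n\le n^{-s}$ for all large $n$. Finally, $CV(H^{CV})-R\le CV(H^*)-R$, so for those $n$

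$$
1\le\frac{MISE(H^{CV})}{MISE(H^*)}\le\frac{1+\eta_n}{1-\eta_n}=1+O(n^{-s}).\qquad\square
$$

### A.2. Proof of Proposition 2

Fix $z\in\mathcal F$ and let $S=\{x\in\mathcal W:d(x,z)\le h\}$. Comparing volumes in the quotient of $\mathbb R^L$ by the null space of the seminorm shows that $S$ contains at most $(1+2/a)^L$ points with mutual distances greater than $ah$. Take a maximal such family. The closed balls of radius $ah$ around its points cover $S$. Their centres lie in $\mathcal W$, so each has probability at most $C\Phi_H/k_0$ by (3.3). Hence

$$
\int_{\mathcal W}\Delta(x,z)\,dP_\chi(x)\le\kappa P_\chi(S)\le C\Phi_H.\qquad\square
$$

### A.3. Proof of Proposition 3

*The model.* Let $\chi$ be uniform on $\mathcal F=[0,2]$. Let $Y$ be standard normal and independent of $\chi$, so that $r=0$. Take $\mathcal W=[0,1]$, $W=\mathbf 1_{\mathcal W}$, $h=1$, and $K(t)=(1-t)_+$ for $t\ge0$. Cut $\mathcal W$ into $n^3$ equal cells. Choose disjoint intervals $A_1,A_2\subset(1,2]$ with probabilities $\Phi_k=k/(6\sqrt n)$, $k=1,2$.

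To define the semimetric of the candidate $H_k$, partition $\mathcal F$ into the cells, the interval $A_k$ and the remainder. The distance is 0 within a class, $1/2$ between $A_k$ and a cell, and 1 otherwise. The triangle inequality holds because all non-zero distances lie in $[1/2,1]$.

For $x\in\mathcal W$ and $j\ge1$, we have $\mathbb E\Delta^j(x,\chi)=2^{-j}\Phi_k+n^{-3}/2$. So the kernel conditions of [1] hold at centres in $\mathcal W$, with $\gamma=\delta=1/2$. The covering condition holds with $n^3$ balls of radius $n^{-3}$. The other conditions are immediate, since $r=0$ and $Y$ is Gaussian and independent of $\chi$.

*The two risks.* Let $M_k$ be the number of observations in $A_k$, and $\bar\epsilon_k$ the mean of their responses. Given the curves, the mean square error at $x\in\mathcal W$ is at most 1. It equals $\mathbf 1_{\{M_k>0\}}/M_k$ unless the cell of $x$ contains an observation, which has probability $O(n^{-2})$. Since $M_k$ is binomial with mean $n\Phi_k=k\sqrt n/6$,

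$$
MISE(H_k)\sim\frac1{2n\Phi_k},\qquad\text{and so}\qquad \frac{MISE(H_1)}{MISE(H_2)}\to2 .
$$

*The two scores.* With probability $1-O(1/n)$, no cell contains two observations. On this event every leave-one-out prediction in $\mathcal W$ equals $\bar\epsilon_k$, which is $O_P(n^{-1/4})$. Thus

$$
CV(H_k)-R=\frac{\bar\epsilon_k^{\,2}}n\sum_jW_j-\frac{2\bar\epsilon_k}n\sum_jW_j\epsilon_j=\frac{\bar\epsilon_k^{\,2}}2+O_P(n^{-3/4}).
$$

As $A_1$ and $A_2$ are disjoint, the vector $2n\Phi_1\big(CV(H_1)-R,\ CV(H_2)-R\big)$ converges in law to $(Z_1^2,\,Z_2^2/2)$, where $Z_1,Z_2$ are independent and standard normal. Hence

$$
P(H^{CV}=H_1)\to P(2Z_1^2<Z_2^2)>0 .
$$

For large $n$, the ratio $MISE(H^{CV})/MISE(H^*)$ exceeds $3/2$ whenever $H^{CV}=H_1$. □
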